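# Testing for Exposure Effects Conditional on Many Ancillary Statistics When the Propensity Score Is Known

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the propensity score is known, every measure of chance imbalance between exposed and unexposed subjects is ancillary. Robins, Mark, and Newey observed that inference about an exposure effect can be made conditional on one such statistic, of fixed dimension, at no cost in large samples. Conditioning on all of them leaves no information when the outcome regression is unrestricted. We determine how far conditioning can be carried.

We consider $n$ independent dichotomous exposures with known probabilities bounded away from 0 and 1, and an effect that shifts the outcome distribution. There are $D$ arbitrary ancillary statistics with at most $L\ge2$ values each, where $\log(DL)=o(n)$. A test must keep its level given every value of each statistic. Under equal allocation, the worst-case loss of power is asymptotically that caused by a bias of $B$ standard errors, where $B=2(\log D\log L/n)^{1/2}$ if $D\le L$ and $B=n^{-1/2}\log(DL)$ if $D\ge L$. For other exposure probabilities it lies between $B$ and an explicit multiple of $B$. Conditioning is therefore free for every family of statistics if and only if $\log D\log(DL)=o(n)$.

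The lower bound already holds in a normal linear model. The upper bound is attained by a randomized test that is conditionally valid in finite samples. Its power guarantee requires only a bound on the mean square of the outcomes in the absence of exposure. If the level is required only at typical values of each statistic, the number of dichotomous statistics that can always be accommodated without loss rises from $\exp\{o(n^{1/2})\}$ to $\exp\{o(n)\}$.

## 1. Introduction

### 1.1 The Problem

An investigator who finds that exposed and unexposed subjects differ on a covariate will usually want an analysis that is valid given that difference, even if it arose by chance. When many covariates have been recorded there are many such differences. We ask for how many of them a single analysis can be valid, and at what cost in power.

We use the semiparametric regression model of Robins, Mark, and Newey (1992), hereafter RMN:

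$$Y_i=\beta S_i+h(X_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

The covariates $X_i$ are fixed and may have any dimension, and $h$ is unspecified. Throughout we make two assumptions.

- The exposures $S_i\in\{0,1\}$ are independent, with known probabilities $p_i\in[p_0,1-p_0]$ for a constant $p_0>0$.
- The vector $Z$ with components $Z_i=h(X_i)+\varepsilon_i$ is independent of $S=(S_1,\dots,S_n)$.

The second assumption is stronger than the conditional mean restriction used in most of RMN. It holds under the independent errors of their Section 5, and under a constant treatment effect with no unmeasured confounding.

Write $R_i=S_i-p_i$, $v_i=p_i(1-p_i)$, and $V=\sum v_i$. The E-estimator based on the known propensity score is $\sum Y_iR_i/\sum S_iR_i$. If $\sum v_iZ_i^2/V\to\sigma^2$, its asymptotic standard error is $\sigma/\sqrt V$. We test $\beta=0$ against $\beta>0$ and measure effects in standard errors:

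$$\delta=\beta\sqrt V/\sigma.\tag{2}$$

Let $c_\alpha$ be the upper $\alpha$ point of the standard normal distribution function $\Phi$. Under the usual conditions, the level $\alpha$ test based on the E-estimator has asymptotic power

$$\Phi(\delta-c_\alpha).\tag{3}$$

A hypothesis $\beta=\beta_0$ is tested by replacing $Y$ with $Y-\beta_0S$. Our results therefore also describe the conditional coverage of confidence sets and their probability of covering false values.

RMN (§2.2) point out that this estimator is asymptotically biased given one ancillary statistic, the standardized error in the fitted coefficients of a logistic model for exposure. The E-estimator that uses the fitted score has no such bias and has no larger variance; see also Robins and Morgenstern (1987). But every function of $S$ is ancillary, and one cannot condition on $S$ itself, since any effect $\beta S_i$ could then be absorbed into $h(X_i)$. This conflict is central to Robins and Ritov (1997). Our subject is the range between these two cases.

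### 1.2 A Criterion for Conditional Validity

Let $T_1,\dots,T_D$ be functions of $S$ and the covariates, each taking at most $L\ge2$ values. We require that, under the null hypothesis,

$$\operatorname{pr}(\text{reject}\mid T_j=l)\le\alpha\quad\text{for every }j\text{ and every possible value }l.\tag{4}$$

The statistics are taken one at a time, and jointly they may determine $S$. Rare values are included because, when $D$ is large, almost every data set may exhibit some of them.

Put $d=\log D$ and $b=\log L$, and suppose $b+d=o(n)$. Define

$$B=\begin{cases}2\sqrt{bd/n},&d\le b,\\[2pt](b+d)/\sqrt n,&d\ge b.\end{cases}\tag{5}$$

Call the model with $h=0$ and independent $N(0,\sigma^2)$ errors the *unconfounded alternative*. Suppose $p_i=1/2$, $D\to\infty$, and $B$ stays bounded. We show that the greatest power against this alternative that can be guaranteed under (4), for every family $T_1,\dots,T_D$, is

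$$\Phi\big([\delta-B]_+-c_\alpha\big)+o(1).\tag{6}$$

If instead $B\to\infty$, the smallest effect that can always be detected is $\{1+o(1)\}B$ standard errors. The same power can be guaranteed uniformly over all values of $Z$ with $\sum v_iZ_i^2\le\sigma^2V$.

For general $p_i$, the lower bound on the cost is still $B$. The upper bound becomes $B^*=B\sqrt{n/(4V)}$, which is about $1.09B$ when $p_i=.3$.

### 1.3 Relationship to Earlier Work

The existence of competing ancillary statistics is an old difficulty (Basu, 1964). Requirement (4) is a form of the demand that there be no unfavourable recognizable subsets (Buehler, 1959). Rosenbaum (1984), Hennessy et al. (2016), and Branson and Miratrix (2019) construct randomization tests conditional on a sufficient statistic or a chosen measure of balance. A recent preprint (arXiv:2612.34077) considers such tests with high-dimensional covariates. We know of no earlier determination of the power that remains when one test must be valid for each member of a large, arbitrary family of conditioning statistics.

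Two other lines of work are mathematically close. Barber et al. (2021) study prediction intervals with coverage on each set in a class. We borrow their device of taking the largest conditional quantile over all sets containing the observation.

The second line concerns unknown exposure distributions. Cai and Guo (2017) show that confidence intervals in sparse regression must allow for a bias of order $n^{-1}\log J$ per active covariate, where $J$ is the number of covariates. Gu et al. (2026) and Hu and Simchi-Levi (2026) give minimax rates for model (1) in terms of the complexity of the nuisance models. Here the exposure distribution is known, so no such allowance is needed unconditionally. For $L=2$, conditioning restores a term of the Cai–Guo order. Formula (5) gives its constant under equal allocation, and shows that the cost takes a different, multiplicative form when the statistics are fine.

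The sources of the techniques in our proofs are credited where they are used.

## 2. The Cost of Conditioning

### 2.1 A Lower Bound

Draw $D(L-1)$ covariate vectors $x_{jl}\in\mathbb R^n$ with independent standard normal entries, and then hold them fixed. Here $1\le j\le D$ and $1\le l<L$. These covariates do not enter the propensity score. For $a>0$, let $u$ satisfy $1-\Phi(u)=e^{-a}$, and set

$$T_j=\min\{l:\ x_{jl}'R/|R|\ge u\},\tag{7}$$

with $T_j=0$ if there is no such $l$. Thus $T_j$ names the first covariate in the $j$th list whose standardized imbalance reaches $u$.

For the lower bound we impose (4) only under the null models

$$\beta=0,\qquad h(X_i)=\gamma_0p_i+\gamma_1x_{jl,i},\qquad\varepsilon_i\ \text{independent }N(0,\gamma_2^2),\tag{8}$$

where $j$, $l$, $\gamma_0$, $\gamma_1$, and $\gamma_2>0$ are arbitrary. Under equal allocation these are ordinary regressions with an intercept and at most one active covariate. Theorem A.1 in the Appendix shows that, if $D\to\infty$, $b+d=o(n)$, and $a=\max\{b,(b+d)/2\}$, every such test loses at least $\{1-o(1)\}B$ standard errors.

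The idea is as follows. For $a\ge b$, a typical exposure vector lies in about $e^k$ of the sets $\{T_j=l\}$ with $l\ge1$, where $k=b+d-a$. Let the outcome have correlation $\rho$ with one of the corresponding covariates. If $n\rho^2/2<k$, the data do not reveal which covariate it is. Its imbalance then imitates an effect of $\rho u\approx2\sqrt{ak/n}$ standard errors. Maximizing over $a\ge b$ gives (5).

This also limits the conditional unbiasedness described by RMN. Suppose $B\to B_0\in(0,\infty)$. Any estimator that is asymptotically normal and unbiased under the local unconfounded alternatives has conditional median bias at least $\{B_0-o(1)\}\sigma/\sqrt V$, for some model (8) and some value of some $T_j$ (Corollary A.1). Accepting a larger asymptotic variance does not help.

### 2.2 A Test That Attains the Bound

Now let the $T_j$ be arbitrary, and call each nonempty set $\{T_j=l\}$ a *cell*. For a fixed $\theta\in\mathbb R^n$ and a cell $A$, let $C_A(\theta)$ be the smallest $c$ such that $\operatorname{pr}(\theta'R/\sqrt V>c\mid A)\le\alpha$. Consider the rule

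$$\text{reject if}\quad\theta'R/\sqrt V>C(\theta,S):=\max_{A\ni S}C_A(\theta).\tag{9}$$

It satisfies (4) whenever $\theta$ is independent of $S$ under the null hypothesis. With $\theta=Y$, it compares the numerator of the E-estimator with each of its $D$ conditional randomization distributions.

Theorem A.2 shows that, for $b+d=o(n)$ and $\delta=o(\sqrt n)$, the power of this test against the unconfounded alternative is at least

$$\Phi\big[\{1-o(1)\}\delta-B^*-c_\alpha\big]-o(1).\tag{10}$$

When $p_i=1/2$ we have $B^*=B$, and (6) follows. For $\delta<B$, the test that rejects with probability $\alpha$ attains (6).

Now $d(b+d)\le nB^2\le4d(b+d)$. Hence, for general $p_i$ and $b+d=o(n)$, the unconditional power (3) can be retained for every family if and only if $d(b+d)=o(n)$.

For example, consider all logistic models for exposure with an intercept and $q$ covariates chosen from $J\ge2$ dichotomous candidates. Each fit depends on $S$ through $q+1$ counts, so $L\le(n+1)^{q+1}$ and $D\le J^q$. One test can be valid given each of these fitted propensity scores, and retain the power (3), provided $q^2\log J\log(nJ)=o(n)$. This allows $J$ to be much larger than $n$.

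## 3. Two-Stage Tests

The choice $\theta=Y$ can lose power when $h$ is related to the conditioning statistics. Take $p_i=1/2$, $x_i=\pm1$, and $Z=\sigma x$. Let $T_1$ be constant and let $T_2$ indicate whether $x'R>0$. Then $B\to0$, yet for $0\le\delta<c_\alpha$ the limiting power of (9) is only $\Phi(\delta-c_{\alpha/2})$.

We therefore first replace the outcomes by residuals, as RMN do in their two-stage estimator. Add a little independent normal noise to $Y$, obtaining $\xi$. Given a working joint distribution for $\xi$, with successive conditional distribution functions $F_i$, put

$$\theta_i=\Phi^{-1}\{F_i(\xi_i\mid\xi_1,\dots,\xi_{i-1})\}.\tag{11}$$

This is the transformation of Rosenblatt (1952). The test (9) based on these residuals satisfies (4) whatever the working distribution. If the working distribution is correct, $\theta$ is exactly standard normal, and we show that it retains the signal.

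A minimax argument then removes the need for the working distribution to be correct. The same idea allows an uninformed forecaster to pass any test that a correct forecaster would pass (Foster and Vohra, 1998; Sandroni, 2003).

The result is Theorem A.3. For $b+d=o(n)$ there is a randomized test that satisfies (4) for every $h$ and every error distribution allowed in Section 1.1. Its power is at least (10), uniformly over $\delta=o(\sqrt n)$ and all values $z$ of $Z$ with $\sum v_iz_i^2\le\sigma^2V$. No smoothness, sparsity, or bound on the dimension of $X_i$ is involved.

## 4. Conditioning on Typical Values

The usual meaning of asymptotic conditional validity disregards values of the conditioning statistic that have small total probability. For our problem the corresponding requirement is

$$\max_jE\big[\operatorname{pr}(\text{reject}\mid T_j)-\alpha\big]_+\le\kappa_n\tag{12}$$

under every null distribution, with $\kappa_n\to0$.

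This is much less demanding than (4). Theorem A.4(a) shows that it can be met, for some $\kappa_n\to0$, with the full power (3) whenever $b+d=o(n)$. Part (b) shows that the order of $d$ cannot be increased. If $\liminf d/n>0$, then for each sequence $\kappa_n\to0$ there are dichotomous statistics for which (12) leaves no asymptotic power beyond $\alpha$ at any fixed $\delta$.

Table 1 collects these conclusions.

**Table 1.** *Worst-case limiting power at fixed $\delta$ against the unconfounded alternative, for $D$ dichotomous ancillary statistics and $p_i=1/2$*

| Growth of $\log D$ | Every value, (4) | Typical values, (12) |
|---|---|---|
| $\log D=o(\sqrt n)$ | $\Phi(\delta-c_\alpha)$ | $\Phi(\delta-c_\alpha)$ |
| $\log D\sim B_0\sqrt n$ | $\Phi([\delta-B_0]_+-c_\alpha)$ | $\Phi(\delta-c_\alpha)$ |
| $\sqrt n\ll\log D\ll n$ | $\alpha$ | $\Phi(\delta-c_\alpha)$ |
| $\log D\asymp n$ | $\alpha$ | $\alpha$ |

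## 5. Discussion

Under our assumptions, the conditional validity that RMN obtain for one statistic extends to very large families. It ceases to be free when $\log D\log(DL)$ reaches the order of the sample size. Beyond that point a cost can be unavoidable even when the covariates are in fact unrelated to the outcome.

The lower bound concerns the least favourable family. A particular family may cost less, for instance when its members have a common refinement with few values. The exact constant for unequal exposure probabilities remains open between $B$ and $B^*$. The power statements are asymptotic, and we have not assessed their accuracy in samples of moderate size.

The test of Section 2.2 is explicit, although it requires $D$ conditional distributions. The tests of Sections 3 and 4 come from an existence argument and depend on $\sigma$, and we give no efficient algorithm for them. Their benchmark is the E-estimator based on the known score. A fixed guess at $h$ may be subtracted beforehand to reduce $\sigma$.

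Our lower bounds remain valid for tests required to keep their conditional level in larger models, including the conditional mean model of RMN. Whether the upper bounds extend to that model, or to an unknown propensity score, is not settled here.

## RÉSUMÉ

Nous considérons $n$ expositions binaires indépendantes, de probabilités connues et uniformément éloignées de 0 et de 1, dont l'effet est une translation de la réponse. Un test doit conserver son niveau conditionnellement à chaque valeur de chacune de $D$ statistiques ancillaires prenant au plus $L\ge2$ valeurs, avec $\log(DL)=o(n)$. Lorsque les probabilités valent $1/2$, la perte de puissance dans le pire des cas équivaut asymptotiquement à un biais de $B$ erreurs types, où $B$ est donné par (5). Pour des probabilités inégales, nous la déterminons à un facteur constant près. Elle est négligeable pour toute famille de statistiques si et seulement si $\log D\log(DL)=o(n)$.

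## APPENDIX

Here we state the results formally and prove them. The assumptions of Section 1.1 are in force, with $\alpha\in(0,1)$, $\sigma$, and $p_0$ fixed, so that $p_0n/2\le V\le n/4$. A test is a measurable function $\varphi(S,Y)\in[0,1]$. We write $P$ for the law of $S$, $R(s)=s-p$, and $|\cdot|$ for the Euclidean norm. Where a theorem asserts the existence of a sequence $\eta_n\to0$, it suffices to prove it for each fixed $\eta\in(0,1)$ and all large $n$.

We use three standard facts (Boucheron, Lugosi, and Massart, 2013).

**(F1)** If $H$ is a centred sum of independent variables whose ranges have lengths $w_i$, then $Ee^{H}\le\exp(\sum w_i^2/8)$ and $\operatorname{pr}(|H|>t)\le2\exp(-2t^2/\sum w_i^2)$.

**(F2)** If $\theta$ is a standard normal vector, $f$ is $\ell$-Lipschitz, and $\mu$ is the mean or median of $f(\theta)$, then $\operatorname{pr}\{f(\theta)>\mu+\ell\sqrt{2t}\}\le e^{-t}$ for $t\ge0$.

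**(F3)** For probability measures $\nu$ and $\nu_0$, $E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\log E_{\nu_0}e^f$. In particular, $\nu(A)\le\{\mathrm{KL}(\nu\|\nu_0)+\log2\}/\log\{1/\nu_0(A)\}$.

**Theorem A.1** *Suppose $D\to\infty$, $L\ge2$, and $b+d=o(n)$. Define the $T_j$ by (7) with $a=\max\{b,(b+d)/2\}$. There is a sequence $\eta_n\to0$ such that the following holds with probability tending to one over the covariates. Every test satisfying (4) under all models (8) has power at most*

$$\Phi\big([\delta-(1-\eta_n)B]_+-c_\alpha\big)+\eta_n$$

*against the unconfounded alternative, simultaneously for all $\delta\ge0$.*

The proof rests on a lemma that approximates the alternative by a mixture of conditioned null models. Its last step is the soft covering argument of Wyner (1975), in the form given by Cuff (2013).

**Lemma A.1** *Let $a,k\to\infty$ with $a+k=o(n)$, and suppose*

$$K:=D\{1-(1-e^{-a})^{L-1}\}\ge e^k/4.$$

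*Fix $\eta\in(0,1)$, and put $\rho^2=2(1-\eta)k/n$ and $\delta_0=\rho u$. For $0\le r\le1$, let $f_r(\cdot\mid x)$ be the $N\{r\rho x,(1-r^2\rho^2)I\}$ density, so that $f_0$ is standard normal. With $T_j$ as in (7), define*

$$Q_r(s,y)=\frac{P(s)}K\sum_j\sum_{l\ge1}1\{T_j(s)=l\}\,f_r(y\mid x_{jl}),$$

$$G_\delta(s,y)=P(s)\,f_0\{y-\delta R(s)/\sqrt V\}.$$

*Then the expectation of $\Delta=\sup_r\|Q_r-G_{r\delta_0}\|_1$ over the covariates tends to zero.*

*Proof* Let $g$ be an independent standard normal vector. The random map $y\mapsto ry+(1-r^2)^{1/2}g$ carries $Q_1$ to $Q_r$ and $G_{\delta_0}$ to $G_{r\delta_0}$. It cannot increase $L_1$ distance, so we may take $r=1$. Note that $\rho\to0$ and $u^2\sim2a=o(n)$.

Fix $s$ and put $w=R(s)/|R(s)|$. Given $T_j(s)=l\ge1$, the vector $x_{jl}$ is standard normal conditioned on $x_{jl}'w\ge u$. Let $x$ have this law, let $y=\rho x+(1-\rho^2)^{1/2}g$, and let $\bar f_s$ be the density of $y$.

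We first compare $\bar f_s$ with the alternative. The component of $y$ orthogonal to $w$ is standard normal and is independent of $y'w$. Mills' ratio gives $0\le E(x'w-u)\le1/u$. Hence $\bar f_s$ is within $O(\rho/u+\rho^2)$ in $L_1$ of the $N(\delta_0w,I)$ density. That density is within $\delta_0\big||R(s)|/\sqrt V-1\big|$ of the $N\{\delta_0R(s)/\sqrt V,I\}$ density. The mean of this last quantity under $P$ is $O(\delta_0/\sqrt n)=o(1)$. Therefore

$$\|P(s)\bar f_s(y)-G_{\delta_0}(s,y)\|_1\to0.\tag{A.1}$$

Next, $|x|^2$ and $|g|^2$ both equal $n+o_p(n)$, so

$$\log\frac{f_1(y\mid x)}{f_0(y)}=-\frac n2\log(1-\rho^2)+\frac{\rho^2}2(|x|^2-|g|^2)+\rho(1-\rho^2)^{1/2}x'g=(1-\eta)k+o_p(k).$$

By Markov's inequality, $f_0(y)/\bar f_s(y)>e^{\eta k/4}$ with probability at most $e^{-\eta k/4}$. With $t=e^{(1-\eta/2)k}$, it follows that

$$\operatorname{pr}\{f_1(y\mid x)>t\bar f_s(y)\}\to0.\tag{A.2}$$

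By rotation invariance this probability does not depend on $s$.

Finally, for fixed $(s,y)$ write $Q_1(s,y)/P(s)=K^{-1}\sum_jH_j$, where $H_j=\sum_{l\ge1}1\{T_j(s)=l\}f_1(y\mid x_{jl})$. The $H_j$ are independent and identically distributed, with mean $K\bar f_s(y)/D$. Split each according to whether it is at most $t\bar f_s(y)$.

The smaller parts contribute a term with variance at most $t\bar f_s(y)^2/K$. The mean contribution of the larger parts, integrated over $y$, is the probability in (A.2). Thus

$$E\int\Big|\frac{Q_1(s,y)}{P(s)}-\bar f_s(y)\Big|\,dy\le(t/K)^{1/2}+2\operatorname{pr}\{f_1(y\mid x)>t\bar f_s(y)\}\to0.$$

Averaging over $s$ and using (A.1) proves the lemma. ∎

*Proof of Theorem A.1* Put $k=b+d-a$, which is at least $d/2$. Then $B=2\sqrt{ak/n}$. Since $(L-1)e^{-a}\le1$, we have $K\ge D(L-1)e^{-a}/2\ge e^k/4$. Lemma A.1 applies, and $\delta_0\sim(1-\eta)^{1/2}B$, so $\delta_0\ge(1-\eta)B$ for large $n$. By Markov's inequality we may restrict attention to covariates for which $\Delta$ is below a fixed sequence tending to zero.

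Fix $\delta\ge0$. Put $\beta=\delta\sigma/\sqrt V$, $\delta_1=\min(\delta,\delta_0)$, and $r=\delta_1/\delta_0$. Apply the test to $Y=\beta p+\sigma y$.

Under $G_\delta$, the pair $(S,Y)$ follows the unconfounded alternative. Under $P(s)f_r(y\mid x_{jl})$ it follows a model (8). Multiply (4) for this model and the cell $\{T_j=l\}$ by $P(T_j=l)/K$, and sum over $j$ and $l\ge1$. This gives

$$\int\varphi\,dQ_r\le\alpha\|Q_r\|_1,\qquad\text{and hence}\qquad\int\varphi\,dG_{\delta_1}\le\alpha+2\Delta.\tag{A.3}$$

Let $\alpha(s)$ be the rejection probability under $G_{\delta_1}$ given $S=s$. By the Neyman–Pearson lemma, the rejection probability under $G_\delta$ given $S=s$ is at most

$$\Phi\big[\Phi^{-1}\{\alpha(s)\}+(\delta-\delta_1)|R(s)|/\sqrt V\big].$$

By (F1), $|R|/\sqrt V\le1+n^{-1/4}$ with probability tending to one. For $c\ge0$, the function $t\mapsto\Phi\{\Phi^{-1}(t)+c\}$ is increasing and concave. Jensen's inequality and (A.3) therefore bound the power by

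$$\Phi\big\{\Phi^{-1}(\alpha+2\Delta)+(1+n^{-1/4})[\delta-\delta_0]_+\big\}+o(1).$$

This equals $\Phi([\delta-\delta_0]_+-c_\alpha)+o(1)$, uniformly in $\delta$. ∎

**Corollary A.1** *In Theorem A.1 take $\alpha=1/2$, fix covariates for which the conclusion holds, and suppose $B\to B_0\in(0,\infty)$. Suppose $\sqrt V(\hat\beta-\beta)/\sigma$ has a centred normal limit under the unconfounded alternative for each fixed $\delta$. Then, for each $\eta\in(0,B_0)$ and all large $n$, there are a model (8) and a cell $A$ with*

$$\operatorname{pr}\{\hat\beta>(B_0-\eta)\sigma/\sqrt V\mid A\}>1/2.$$

*Proof* Consider the test that rejects on the displayed event. At $\delta=B_0-\eta/2$ its power has a limit greater than $1/2$, whereas the bound of Theorem A.1 tends to $1/2$. The test must therefore violate (4). ∎

**Theorem A.2** *Suppose $b+d=o(n)$ and $\delta_n=o(\sqrt n)$. There is a sequence $\eta_n\to0$ such that the following holds for every family $T_1,\dots,T_D$. The test (9) with $\theta=Y$ satisfies (4) under every null distribution. For $0\le\delta\le\delta_n$, its power against the unconfounded alternative is at least*

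$$\Phi\{(1-\eta_n)\delta-B^*-c_\alpha\}-\eta_n.\tag{A.4}$$

We need two lemmas. The first uses the argument of Diaconis and Freedman (1984).

**Lemma A.2** *Let $\theta$ be standard normal and independent of $S$, let $c$ be fixed, and let $a_n=o(n)$. Then $\operatorname{pr}(\theta'R/\sqrt V>c\mid A,\theta)\to1-\Phi(c)$ in mean square, uniformly over sets $A$ with $P(A)\ge e^{-a_n}$.*

*Proof* Let $R$ and $\tilde R$ come from independent draws from $P(\cdot\mid A)$. By (F1), each of the events $\big||R|^2-V\big|>tn$ and $|R'\tilde R|>tn$ has probability at most $2\exp(a_n-2t^2n)$. For the second event, condition first on $\tilde R$.

Given $(R,\tilde R)$, the vector $(\theta'R,\theta'\tilde R)/\sqrt V$ is centred normal, and its covariance matrix thus tends in probability to the identity. The first two moments of the conditional probability in the lemma therefore tend to $1-\Phi(c)$ and $\{1-\Phi(c)\}^2$. ∎

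**Lemma A.3** *Fix $\gamma\in(0,\alpha/2)$, and suppose $b+d+x_n=o(n)$. Put*

$$\epsilon(x)=\big[(b+d+x)\{x+\log(1/\gamma)\}/V\big]^{1/2}.$$

*Let $\theta$ be standard normal and independent of $S$. For all large $n$, every family $T_1,\dots,T_D$, and $0\le x\le x_n$,*

$$\operatorname{pr}\{C(\theta,S)>c_{\alpha-2\gamma}+B^*+\epsilon(x)\}\le3e^{-x}.\tag{A.5}$$

*Proof* Count cells with multiplicity. There are at most $DL$ of them, and their probabilities sum to $D$. Write $a_A=-\log P(A)$. The cells with $a_A>b+d+x$ have total probability at most $e^{-x}$, and we set them aside.

For any other cell, let $F_{A,\theta}$ be the distribution function of $\theta'R/\sqrt V$ given $A$, with $\theta$ fixed. Define

$$q_A(\theta)=\gamma^{-1}\int_{1-\alpha}^{1-\alpha+\gamma}F_{A,\theta}^{-1}(t)\,dt.$$

Then $C_A(\theta)\le q_A(\theta)\le F_{A,\theta}^{-1}(1-\alpha+\gamma)$. By Lemma A.2, the median of $q_A(\theta)$ is at most $c_{\alpha-2\gamma}$ for large $n$, uniformly over these cells.

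The function $q_A$ is continuous. It is linear on each of the finitely many regions in which the ordering of the numbers $\theta'R(s)$, $s\in A$, is fixed. On such a region its gradient is $E_\nu R/\sqrt V$, where $\nu$ is the part of $P(\cdot\mid A)$ lying between the two quantiles, renormalized.

Since $\nu(s)\le P(s)/\{\gamma P(A)\}$, we have $\mathrm{KL}(\nu\|P)\le a_A+\log(1/\gamma)$. Applying (F3) and (F1) to $f=4(E_\nu R)'R$ gives $|E_\nu R|^2\le\mathrm{KL}(\nu\|P)/2$. Thus $q_A$ is Lipschitz with constant

$$\big[\{a_A+\log(1/\gamma)\}/(2V)\big]^{1/2}.$$

Put $k_A=\min(d,\,b+d-a_A)$, so that $k_A+x\ge0$. By (F2), except with probability $e^{-k_A-x}$,

$$C_A(\theta)\le c_{\alpha-2\gamma}+\big[\{a_A+\log(1/\gamma)\}(k_A+x)/V\big]^{1/2}.\tag{A.6}$$

The maximum of $a\min(d,b+d-a)$ over $a\ge0$ is $nB^2/4=V(B^*)^2$. Also

$$a_Ax+(k_A+x)\log(1/\gamma)\le V\epsilon(x)^2.$$

The right side of (A.6) is therefore at most $c_{\alpha-2\gamma}+B^*+\epsilon(x)$.

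Because $\theta$ and $S$ are independent, the probability that $S$ lies in a cell violating (A.6) is at most

$$\sum_AP(A)e^{-k_A-x}\le e^{-x}\sum_A\Big\{\frac{P(A)}D+\frac1{DL}\Big\}\le2e^{-x}.$$

Adding the cells set aside proves (A.5). ∎

*Proof of Theorem A.2* Under the null hypothesis $Y$ is independent of $S$. On a cell $A$, rejection implies $Y'R/\sqrt V>C_A(Y)$. Given $Y$ and $A$, this has probability at most $\alpha$, which proves (4).

For the power, the test is unchanged if we take $\theta=Y/\sigma$. Under the alternative, the Kullback–Leibler divergence of the law of $(\theta,S)$ from the product law in Lemma A.3 is $\beta^2E|S|^2/(2\sigma^2)\le\delta^2/p_0$.

Take $x=N(1+\delta^2)$ for a large constant $N$. Then $\epsilon(x)=o(1)(1+\delta)$, uniformly for $\delta\le\delta_n$. By (F3), the event in (A.5) has probability under the alternative at most

$$\frac{\delta^2/p_0+\log2}{N(1+\delta^2)-\log3}.$$

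This tends to zero as $N\to\infty$, uniformly in $\delta$. Finally,

$$\theta'R/\sqrt V=\varepsilon'R/(\sigma\sqrt V)+\delta\,S'R/V.$$

The first term is asymptotically standard normal, and $S'R/V\to1$ in probability. Choosing $\gamma$ small, $N$ large, and then $n$ large gives (A.4). ∎

For the remaining results, let

$$\Theta_n=\Big\{(z,\delta):\ \sum v_iz_i^2\le\sigma^2V,\ \ 0\le\delta\le\delta_n\Big\}.$$

The power at $(z,\delta)$ means the rejection probability when $Y=z+\delta\sigma S/\sqrt V$.

**Theorem A.3** *Suppose $b+d=o(n)$ and $\delta_n=o(\sqrt n)$. There is a sequence $\eta_n\to0$ such that, for every family $T_1,\dots,T_D$, some test satisfies (4) under every null distribution and has power at least (A.4) at every point of $\Theta_n$.*

By rescaling we take $\sigma=1$. Fix $\tau>0$ and put $\xi=Y+\tau W$, where $W$ is an independent standard normal vector. The theorem follows from Lemma A.3 and the next two lemmas.

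**Lemma A.4** *Let $\mathcal C$ be a nonempty set of functions from $\{0,1\}^n$ to $[0,1]$ defined by finitely many weak linear inequalities. Let $\mathcal F$ consist of the measurable $\psi(s,\xi)$ with $\psi(\cdot,\xi)\in\mathcal C$ for almost every $\xi$. Let $\Pi_0$ be a real function on $\Theta_n$.*

*Suppose that, for each finitely supported prior $\pi$ on $\Theta_n$, some $\psi\in\mathcal F$ has average power at least $\int\Pi_0\,d\pi$. Then there is a test $\varphi$ with $\varphi(\cdot,y)\in\mathcal C$ for every $y$ whose power is at least $\Pi_0$ throughout $\Theta_n$.*

*Proof* The set $\mathcal F$ is convex and weak-* compact in $L_\infty$. Since $\xi$ has a density given $S$, the power at each point is a weak-* continuous linear function of $\psi$.

For finitely many points of $\Theta_n$, the vectors of power minus $\Pi_0$ form a compact convex set. If that set missed the nonnegative orthant, a separating hyperplane would give a prior contradicting the hypothesis. Any finitely many of the power constraints can therefore be met, and by compactness all of them can be met by one $\psi$. Take $\varphi(s,y)=E\psi(s,y+\tau W)$. ∎

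The next lemma bounds the divergence of a triangular transport map, in the spirit of the proof of the isoperimetric inequality from the map of Knothe (1957).

**Lemma A.5** *Draw $(z,\delta)$ from a finitely supported prior $\pi$ on $\Theta_n$, independently of $(S,W)$. Define $\theta$ by (11), using the resulting marginal law of $\xi$. Then $\theta$ is standard normal.*

*Let $P^*$ be the law of $S$ given $(z,\delta,\xi)$, and put $m=(1+\tau^2)^{1/2}$. There are a constant $M_\tau$ and a sequence $\omega_n\to0$, neither depending on $\pi$, such that with probability at least $1-\omega_n$,*

$$\mathrm{KL}(P^*\|P)\le M_\tau\delta^2\tag{A.7}$$

*and, for every real $c$,*

$$P^*(\theta'R/\sqrt V>c)\ge\Phi\{(m^{-1}-\omega_n)\delta-c\}-\omega_n.\tag{A.8}$$

*Proof* The first assertion is the probability integral transformation. All orders of magnitude below are uniform in $\pi$. Write $\xi_{<i}=(\xi_1,\dots,\xi_{i-1})$ and $\theta_i=g_i(\xi_i)$, where $g_i$ depends on $\xi_{<i}$. Note that $\beta=\delta/\sqrt V=o(1)$.

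Each $F_i$ is a finite mixture of normal distribution functions with variance $\tau^2$. The function $\Phi'\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $\tau F_i'\le\Phi'\{\Phi^{-1}(F_i)\}$. Thus $0<g_i'\le1/\tau$.

Given $\xi_{<i}$, the variable $\theta_i$ is standard normal and $\xi_i=g_i^{-1}(\theta_i)$. Gaussian integration by parts for the increasing function $g_i^{-1}$ gives

$$E(\theta_i\xi_i\mid\xi_{<i})=E\{1/g_i'(\xi_i)\mid\xi_{<i}\}.$$

Put $H_i=g_i'(\xi_i)+\theta_i\xi_i/m^2$. Since $t+1/(m^2t)\ge2/m$ for $t>0$, we have $E(H_i\mid\xi_{<i})\ge2/m$. Moreover,

$$\sum E\theta_i^2\xi_i^2\le\big(E\max_i\theta_i^4\big)^{1/2}\big(E|\xi|^4\big)^{1/2}=O(n^{3/2}).$$

The martingale $\sum v_i\{H_i-E(H_i\mid\xi_{<i})\}$ is therefore $o_p(n)$, and $\sum v_iH_i\ge2V/m-o_p(n)$.

We also have $\sum v_i\theta_i^2=V+o_p(n)$ and $\sum v_i\xi_i^2\le m^2V+o_p(n)$. By the Cauchy–Schwarz inequality, $\sum v_i\theta_i\xi_i\le mV+o_p(n)$. Subtracting, we obtain

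$$\sum v_ig_i'(\xi_i)\ge V/m-o_p(n).$$

Now condition on $(z,\delta,S,W_1,\dots,W_{i-1})$ and integrate by parts in $W_i$. This shows that the variables $\theta_iW_i/\tau-g_i'(\xi_i)$ are martingale differences. Their second moments are bounded, since $\theta_i$ and $W_i$ are each standard normal. Hence

$$\sum v_i\theta_iW_i/\tau\ge V/m-o_p(n).\tag{A.9}$$

By Bayes' rule, the $S_i$ are independent under $P^*$, with probabilities $p_i^*$ satisfying

$$\lambda_i:=\operatorname{logit}p_i^*-\operatorname{logit}p_i=\frac{\beta(\xi_i-z_i-\beta/2)}{\tau^2}=\frac{\beta W_i}\tau+\frac{\beta^2(S_i-1/2)}{\tau^2}.$$

Bernoulli variances are at most $1/4$, so $\mathrm{KL}(P^*\|P)\le\sum\lambda_i^2/8$. This gives (A.7) on the event $|W|^2\le2n$.

Further, $p_i^*-p_i=v_i\lambda_i+O(\lambda_i^2)$ and $\sum|\theta_i|(1+W_i^2)=O_p(n)$. By (A.9), the mean of $\theta'R/\sqrt V$ under $P^*$ is

$$\beta V^{-1/2}\Big\{\sum v_i\theta_iW_i/\tau+\beta\,O_p(n)\Big\}\ge\delta\{m^{-1}-o_p(1)\}.$$

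Because $|p_i^*(1-p_i^*)-v_i|\le|\lambda_i|$, its variance under $P^*$ is $1+o_p(1)$. Finally, $\sum|\theta_i|^3/V^{3/2}=o_p(1)$, so the Berry–Esseen theorem gives (A.8). ∎

*Proof of Theorem A.3* Let $\mathcal C$ consist of the functions $f:\{0,1\}^n\to[0,1]$ with $E\{f(S)\mid A\}\le\alpha$ for every cell $A$. A test with $\varphi(\cdot,y)\in\mathcal C$ for every $y$ satisfies (4) under every null distribution.

Given a finitely supported prior $\pi$, use (9) with the residuals $\theta$ of Lemma A.5. This rule belongs to $\mathcal F$. Let

$$\mathcal E_x(\theta)=\{s:\ C(\theta,s)>c_{\alpha-2\gamma}+B^*+\epsilon(x)\}.$$

Fix a large integer $N$ and put $x_n=\lceil N(1+\delta_n^2)\rceil$. Since $\theta$ is standard normal, Lemma A.3 gives $E[P\{\mathcal E_x(\theta)\}]\le3e^{-x}$. By Markov's inequality and a union bound, with probability at least $1-8e^{-N/2}$,

$$P\{\mathcal E_x(\theta)\}\le e^{-x/2}\quad\text{for all integers }x\in[N,x_n].$$

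Suppose this holds together with (A.7) and (A.8), and take $x=\lceil N(1+\delta^2)\rceil$. By (F3), $P^*\{\mathcal E_x(\theta)\}\le2(M_\tau+1)/N$. The rejection probability under $P^*$ is then at least

$$\Phi\{(m^{-1}-\omega_n)\delta-c_{\alpha-2\gamma}-B^*-\epsilon(x)\}-\omega_n-2(M_\tau+1)/N,$$

where $\epsilon(x)=o(1)(1+\delta)$ uniformly.

Given $\eta$, choose $\tau$ and $\gamma$ small, then $N$ large, and then $n$ large. None of these choices depends on $\pi$ or on the family. The average power is then at least the $\pi$-average of

$$\Pi_0=\Phi\{(1-\eta)\delta-B^*-c_\alpha\}-\eta.$$

Lemma A.4 completes the proof. ∎

**Theorem A.4**

*(a) Suppose $b+d=o(n)$ and $\delta_n=o(\sqrt n)$. There is a sequence $\eta_n\to0$ such that, for every family $T_1,\dots,T_D$, some test satisfies (12) with $\kappa_n=\eta_n$ under every null distribution and has power at least $\Phi\{(1-\eta_n)\delta-c_\alpha\}-\eta_n$ throughout $\Theta_n$.*

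*(b) Suppose $\liminf d/n>0$ and $\kappa_n\to0$. There are covariates and $D$ dichotomous statistics for which every test satisfying (12) under all models (8) has power at most $\alpha+o(1)$ against the unconfounded alternative, uniformly for $\delta$ in bounded subsets of $[0,\infty)$.*

*Proof of (a)* Fix $\eta$, and let $\mathcal C$ consist of the functions $f:\{0,1\}^n\to[0,1]$ with

$$\max_jE\big[E\{f(S)\mid T_j\}-\alpha\big]_+\le\eta.$$

This is a finite system of linear inequalities, one for each $j$ and each union of its cells. By convexity, a test with $\varphi(\cdot,y)\in\mathcal C$ for every $y$ satisfies (12) with $\kappa_n=\eta$.

Put $\chi(t)=\min(1,[t-c_\alpha]_+/\eta)$ and, for fixed $\theta$,

$$\Gamma_j(\theta)=E\big[E\{\chi(\theta'R/\sqrt V)\mid T_j\}-\alpha\big]_+.$$

The cells of $T_j$ with probability below $e^{-b-\sqrt n}$ have total probability at most $e^{-\sqrt n}$. Lemma A.2 applies to the others, and $\chi(t)\le1\{t>c_\alpha\}$. Hence $\max_jE\Gamma_j(\theta)\to0$ for standard normal $\theta$.

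Since $E|(\theta-\tilde\theta)'R|\le|\theta-\tilde\theta|/2$, each $\Gamma_j$ is Lipschitz with constant $1/(2\eta\sqrt V)$. By (F2), for large $n$,

$$\operatorname{pr}\Big\{\max_j\Gamma_j(\theta)>\eta\Big\}\le D\exp(-\eta^4V/2)\to0.$$

Given a finitely supported prior, take $\theta$ from Lemma A.5 and use

$$\psi=\chi(\theta'R/\sqrt V)\,1\Big\{\max_j\Gamma_j(\theta)\le\eta\Big\}.$$

This rule belongs to $\mathcal F$. By (A.8), its average power is at least the average of $\Phi\{(m^{-1}-\omega_n)\delta-c_\alpha-\eta\}-o(1)$. For small $\tau$ and large $n$, this is at least the average of $\Phi\{(1-\eta)\delta-c_\alpha\}-\eta$. Apply Lemma A.4.

*Proof of (b)* Choose $a\to\infty$ so slowly that $a\le\sqrt n$ and $\kappa_ne^a\to0$. Put $k=n/\sqrt a$ and use (7) with $L=2$. Then $a+k=o(n)$, and $K=De^{-a}\ge e^k$ for large $n$. Lemma A.1 applies with $\eta=1/2$, and $\delta_0\sim\sqrt2\,a^{1/4}\to\infty$. Fix covariates for which $\Delta\to0$.

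Under each model (8), condition (12) gives

$$\operatorname{pr}(\text{reject},\,T_j=1)\le\alpha P(T_j=1)+\kappa_n.$$

The summation leading to (A.3) thus acquires the extra term $D\kappa_n/K=\kappa_ne^a$. For every $\delta\le\delta_0$, the power is at most $\alpha+2\Delta+\kappa_ne^a=\alpha+o(1)$. ∎
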